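# Optimal Offline Policy Improvement via Odds-Constrained Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning tries to outperform the policy that logged its data, using function approximators whose accuracy can be checked only on that data. The usual safeguard is to constrain the actions used in the Bellman backup. We determine which constraint is best, and how much improvement any method can guarantee. Suppose that we have $n$ trajectories of length $H$, and function classes that are Bellman complete up to mean squared error $1/n$ on the data distribution. Consider the improvement achieved by the best policy with concentrability $C$. The largest fraction of it that can be guaranteed is asymptotically $(\theta-1)/(\theta-1+C)$, where $\theta$ solves an explicit equation $HD(\theta)=\log n$. For long horizons this fraction is $\sqrt{8\log n/H}/C$. It is attained, for all $C$ at once, by limiting how much the learned policy may change the odds between two actions. The resulting backup is the expectile backup of implicit Q-learning. The matching lower bound applies to all algorithms, including pessimistic ones and those that constrain state distributions. Support and KL constraints are quadratically worse.

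## 1 Introduction

The appeal of offline reinforcement learning (RL) is that dynamic programming can combine pieces of mediocre trajectories into a good policy. The risk is that the same computation finds and exploits errors in the learned values. Kumar et al. [1] studied this tension through *distribution-constrained backups*, which maximize over a restricted policy set $\Pi$. Their bound has a concentrability term that grows with $\Pi$ and a suboptimality term that shrinks with it. They advocated a support constraint, and asked whether constraining state distributions would be less conservative.

That analysis does not say which $\Pi$ is best, or what the best trade-off is. Later work on pessimism competes with every policy whose state-action distribution the data cover. It does so under additional assumptions, such as accuracy of the function class under distributions that the data never sample [6]. We return to the premise of [1], that errors are small on the data distribution, and solve the resulting minimax problem.

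We measure an algorithm by the fraction of the available improvement that it secures. For $\theta>1$ and $C\ge1$, define

$$
A=\frac{\theta\log\theta}{\theta-1},\qquad D(\theta)=A-1-\log A,\qquad \rho(\theta,C)=\frac{\theta-1}{\theta-1+C}. \tag{1}
$$

Let $\beta$ be the behavior policy, and let $\theta_*$ solve $HD(\theta_*)=\log n$. We show that one can learn a policy $\hat\pi$ with

$$
\mathbb E J(\hat\pi)-J(\beta)\ \ge\ (1-o(1))\,\rho(\theta_*,C)\,\big(J(\pi)-J(\beta)\big)-O(H^{-2})
$$

for every $\pi$ of concentrability at most $C$. We also show that **no algorithm can improve this fraction by any constant factor greater than one** (Theorem 6.2).

The optimal constraint lets the policy reweight the behavior actions by factors in $[1,\theta]$. Every per-state constraint with the same guarantee must contain it. Its backup is computed by expectile regression, so our theorem is also an optimality theorem for the critic of implicit Q-learning (IQL) [12], paired with its implicit actor [13]. The upper bound needs no mixing assumption, no state density model and no lower bound on action probabilities.

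## 2 Related Work

Action constraints were developed in BCQ [2], SPIBB [3] and BEAR [1], and conservative updates go back to Kakade and Langford [4]. Classical error propagation measures Bellman errors under the data distribution, as we do, but requires coverage of all policies [19]. Liu et al. [5] give examples in which action constraints fail, and filter by an estimated state density instead.

Guarantees under single-policy coverage use further assumptions. Xie et al. [6] measure completeness under the data distribution, but require realizability under every admissible distribution. Zhan et al. [7] assume a realizable density ratio. Golowich and Moitra [8] treat linear classes with uniformly small inherent Bellman error. Our lower bound shows that accuracy of the value class on the data cannot replace such assumptions.

The closest lower bounds are those of Foster et al. [9], Jia et al. [10] and Liu, Snyder and Wei [11]. The last shows that near-optimality can require exponentially many trajectories under $Q^*$-realizability, completeness and single-policy coverage. These results rule out accurate evaluation or near-optimal control. We identify what remains attainable, with its sharp constant. We borrow from these works the device of hiding structure behind random state labels.

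Our algorithm is not new. Its critic is that of IQL [12], and its actor was identified by Hansen-Estruch et al. [13]. Several of our tools are also known: the dual form of expectiles [14], Markov realization of occupancy mixtures [15], and the role of KL divergence in importance sampling [17]. The function $D$ and its composition bound appear in the privacy analysis of exponential mechanisms [16]. Kennedy [18] uses odds multipliers to avoid positivity assumptions in causal inference. Our contributions are the improvement guarantee, the characterization of the constraint and the matching lower bounds.

## 3 Background

We consider an episodic MDP with horizon $H$, standard Borel state and action spaces, transition kernels $P_h$ and rewards $r_h(s,a)\in[0,R_h]$. The bounds $R_h$ are known and sum to at most 1. Policies may be randomized and history dependent. We write $J(\pi)$ for the expected return, $\mu_h^\pi$ for the law of $(s_h,a_h)$, and $b[f]=\int f\,\mathrm db$.

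The dataset consists of $n$ independent trajectories of an unknown Markov policy $\beta$. Put $\mu_h=\mu_h^\beta$, and let $\|\cdot\|_h$ be the norm of $L^2(\mu_h)$. A policy is *$C$-covered* if $\mu_h^\pi\le C\mu_h$ for all $h$. Its complete trajectories may still be exponentially unlikely under $\beta$.

**Definition 3.1 (Shortfall).** For a given $C$, an algorithm with output $\hat\pi$ has shortfall at fraction $\rho$ equal to

$$
\sup_{\pi\ C\text{-covered}}\Big\{J(\beta)+\rho\big(J(\pi)-J(\beta)\big)\Big\}-\mathbb E J(\hat\pi).
$$

The shortfall is nondecreasing in $\rho$. Small shortfall at $\rho=0$ is safe policy improvement. At $\rho=1$ it is the usual single-policy guarantee.

For an action distribution $b$, a bounded function $f$ and $\theta\geq1$, the *expectile* $\mathcal E_\theta(f;b)$ is the unique root of

$$
\psi(t)=b\big[(f-t)+(\theta-1)(f-t)_+\big]. \tag{2}
$$

It minimizes $b[\ell_\theta(f-t)]$, where $\ell_\theta(x)=x^2+(\theta-1)x_+^2$. Its conventional level is $\tau=\theta/(1+\theta)$. We abbreviate $\mathcal E_\theta Q_h(s)=\mathcal E_\theta(Q_h(s,\cdot);\beta_h(\cdot|s))$.

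**Assumption 3.1 (Completeness on the data).** The learner is given classes $\mathcal Q_h$ and $\mathcal V_h$ with values in $[0,R_h+\dots+R_H]$, and classes $\mathcal B_h\ni\beta_h$ of conditional densities. Each has at most $e^d$ members, where $d\ge1$, and $\mathcal V_{H+1}=\{0\}$. For all $V\in\mathcal V_{h+1}$, $Q\in\mathcal Q_h$ and $\theta\ge1$,

$$
\min_{Q'\in\mathcal Q_h}\|Q'-r_h-P_hV\|_h^2\le\frac1n,\qquad
\min_{V'\in\mathcal V_h}\|V'-\mathcal E_\theta Q\|_h^2\le\frac1n .
$$

The tolerance $1/n$ is no larger than the usual estimation error. Our upper bound needs the assumption for only one $\theta$. The classes in our lower bounds satisfy it for every *law-invariant* backup, meaning one that depends only on the law of $Q(s,a)$ under $a\sim\beta_h(\cdot|s)$. Examples are the mean, the in-support maximum and soft maxima. The assumption therefore gives expectiles no special advantage.

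## 4 Choosing the Constraint Set

A constraint set must contain policies that improve on $\beta$, and it must exclude policies that can steer into rare errors. We introduce one family of sets, quantify both properties, and then compare it with the alternatives.

### 4.1 Odds-Constrained Backups

**Definition 4.1 (Odds constraint).** The odds ball around an action distribution $b$ is

$$
\mathcal O_\theta(b)=\big\{\,wb/b[w]\ :\ 1\le w\le\theta\,\big\}.
$$

The set $\Pi_\theta$ consists of the Markov policies $\pi_h(\cdot|s)\propto w_h(s,\cdot)\beta_h(\cdot|s)$ with measurable $w_h\in[1,\theta]$.

The function in (2) equals $\max_{1\le w\le\theta}b[w(f-t)]$. Hence, as in [14],

$$
\mathcal E_\theta(f;b)=\max_{\nu\in\mathcal O_\theta(b)}\nu[f]. \tag{3}
$$

The distribution-constrained backup for $\Pi_\theta$ is therefore the expectile backup. Our first result replaces the suboptimality constant of [1] by an explicit fraction.

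**Theorem 4.1.** *For every $C$-covered $\pi$ there is $\pi'\in\Pi_\theta$ with*

$$
J(\pi')=J(\beta)+\rho(\theta,C)\big(J(\pi)-J(\beta)\big).
$$

*Proof.* See Appendix A.

The fraction does not depend on the horizon. The reason is that $\pi'$ mixes the occupancies of $\pi$ and $\beta$. Mixing their actions with a fixed weight would not give this guarantee.

Next we replace the concentrability coefficient by a quantity that does not depend on the MDP. For $\eta\in(0,1)$, let

$$
B=\exp\Big(HD(\theta)+\log\theta\,\sqrt{\tfrac H2\log\tfrac1\eta}\Big). \tag{4}
$$

**Theorem 4.2.** *Let $\pi\in\Pi_\theta$, and let $W$ be the likelihood ratio of its trajectory with respect to $\beta$. Then $\Pr_\pi(W>B)\le\eta$. Consequently, for every bounded $e\ge0$,*

$$
\mu_h^\pi[e]\le\sqrt B\,\|e\|_h+\eta\sup e .
$$

*Proof.* See Appendix B.

As $\theta\to1$, we have $D(\theta)\sim(\theta-1)^2/8$. The gain is thus linear in $\theta-1$, while the cost per step is quadratic. Combining the two theorems gives a bound for arbitrary learned functions.

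**Theorem 4.3.** *Let $Q_h$ and $V_h$ take values in $[0,1]$, with $V_{H+1}=0$, and let $\hat\beta$ be any Markov policy. Define*

$$
\hat\pi_h(\mathrm da|s)\propto\big(1+(\theta-1)\mathbf 1\{Q_h(s,a)>V_h(s)\}\big)\,\hat\beta_h(\mathrm da|s), \tag{5}
$$

$$
e_h=|Q_h-r_h-P_hV_{h+1}|+|V_h-\mathcal E_\theta Q_h|+\mathrm{TV}(\hat\beta_h,\beta_h).
$$

*Then, for every $C$ and every $C$-covered $\pi$,*

$$
J(\hat\pi)\ge J(\beta)+\rho(\theta,C)\big(J(\pi)-J(\beta)\big)-2\theta\sum_{h=1}^H\big(\sqrt B\,\|e_h\|_h+4\eta\big).
$$

*Proof.* See Appendix B.

Every error here is measured on the data. In particular, the behavior model may put some mass outside the support of $\beta$.

### 4.2 Comparison with Other Constraints

A *constraint rule* assigns to each distribution $b$ on a finite action set a nonempty closed convex set $\mathcal K(b)$ of distributions. It permits the policies with $\pi_h(\cdot|s)\in\mathcal K(\beta_h(\cdot|s))$.

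**Theorem 4.4.** *Fix $C>1$ and $\theta>1$. The best permitted policy has nonpositive shortfall at $\rho(\theta,C)$, for every finite MDP and behavior policy, if and only if $\mathcal K(b)\supseteq\mathcal O_\theta(b)$ for every $b$.*

*Proof.* See Appendix A.

The odds ball is therefore the unique smallest constraint with this guarantee. The familiar alternatives contain much more, and their extra policies are harmful.

**Proposition 4.5.** *Let $H\ge2$ and $\delta\in(0,1)$. Take either rule below, with its parameter large enough to contain all the balls $\mathcal O_\theta(b)$. There is an MDP in which one regression error of mean square at most $\delta$ makes constrained dynamic programming lose the following amount relative to $\beta$.*

1. *For the support constraint $\{\nu:\nu\le Kb\}$, the loss is at least $(1-\delta)/2$ whenever $(H-1)\log\theta\ge\log(1/\delta)$.*
2. *For a ball in $\mathrm{KL}(\nu\|b)$, the loss is at least $\frac12\big(1-\delta-e^{-(H-1)D(\theta)/\log(H/\delta)}\big)$.*

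*Proof.* See Appendix A.

Take $\delta=1/n\le1/H$ and $\theta$ near 1. For either loss to stay below the promised gain, we need $\theta-1=O(\log n/H)$. The odds constraint allows the square root of this quantity. The example for part 1 also applies to the thresholded support set $\Pi_\epsilon$ of [1], for every $\epsilon\le1/\theta$.

## 5 Odds-Constrained Q-Learning

Theorem 4.3 calls for three supervised fits at each step.

**Algorithm 1** (IQL critic [12] with its implicit actor [13])

1. Set $V_{H+1}=0$. For $h=H,\dots,1$:
   - choose $Q_h\in\mathcal Q_h$ to minimize the empirical mean of $(Q(s_h,a_h)-r_h-V_{h+1}(s_{h+1}))^2$;
   - choose $V_h\in\mathcal V_h$ to minimize the empirical mean of $\ell_\theta(Q_h(s_h,a_h)-V(s_h))$;
   - choose $\hat\beta_h\in\mathcal B_h$ by maximum likelihood.
2. To act in state $s$ at step $h$, draw $a\sim\hat\beta_h(\cdot|s)$. Accept it if $Q_h(s,a)>V_h(s)$, and otherwise accept it with probability $1/\theta$. Repeat until an action is accepted.

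Step 2 samples (5) exactly. It uses at most $\theta$ draws in expectation, whatever the dimension of the action space.

**Corollary 5.1.** *Under Assumption 3.1, for every $C\ge1$ and $\eta\in(0,1)$, the shortfall of Algorithm 1 at $\rho(\theta,C)$ is at most*

$$
c\,\theta^2H\big(\sqrt{Bd/n}+\eta\big),
$$

*where $c$ is an absolute constant.*

*Proof.* See Appendix B.

The proof uses only the law of individual transitions. It therefore also covers data logged by a mixture of policies, with $\beta_h$ defined as the conditional law of the logged action given the state.

## 6 Optimality

We now compare Algorithm 1 with all algorithms. In the lower bounds the learner knows $\beta$, has unlimited computation, and may output a history-dependent policy.

### 6.1 A Lower Bound for Every Algorithm

With $A$ as in (1), put

$$
u=\frac{A-1}{\theta-1},\qquad v=\frac{\theta u}{A},\qquad q=\min\Big\{\frac1C,\,1-\frac1C\Big\},\qquad\lambda=q(v-u). \tag{6}
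$$

**Theorem 6.1.** *Let $H\ge3$, $C>1$, $\theta>1$ and $\iota\in(0,1]$. Suppose that*

$$
n\le\frac{\iota\lambda}{16}\,e^{(H-2)D(\theta)}.
$$

*Then every algorithm has shortfall at least $\iota^2\lambda/128$ at fraction $(1+\iota)\rho(\theta,C)$ on some two-action instance that satisfies Assumption 3.1 with $d=4\log(n+1)$.*

*Proof.* See Appendix C.1.

The proof uses two environments that the data cannot distinguish. In one, the state forgets past actions, so repeating a rewarding action is covered and profitable. In the other, the state secretly counts those actions, and an unusually high count is punished. Appendix C.1 adds an entry fee that makes the resulting trade-off coincide with Theorem 4.1.

### 6.2 The Sharp Law

**Theorem 6.2 (Main result).** *Fix $C>1$. Let $H\to\infty$, with $\log n=O(H)$, $\log(Hd)=o(\log n)$ and $d\ge4\log(n+1)$. Let $\theta_*$ solve $HD(\theta_*)=\log n$, and put $\rho_*=\rho(\theta_*,C)$. Over the instances that satisfy Assumption 3.1:*

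1. *Algorithm 1, with some $\theta=1+(1-o(1))(\theta_*-1)$ chosen independently of $C$, has worst-case shortfall at most $O(H^{-2})$ at fraction $(1-o(1))\rho_*$.*
2. *For every fixed $\iota>0$, every algorithm has worst-case shortfall $\Omega(\rho_*)$ at fraction $(1+\iota)\rho_*$.*

*Proof.* See Appendix C.2.

When $\log n=o(H)$, the optimal fraction and the corresponding expectile level satisfy

$$
\rho_*\sim\frac1C\sqrt{\frac{8\log n}{H}},\qquad \tau_*-\frac12\sim\sqrt{\frac{\log n}{2H}} .
$$

Conversely, a constant fraction $\rho\in(0,1)$ costs $\exp\big((1+o(1))\,HD(1+\tfrac{C\rho}{1-\rho})\big)$ trajectories.

This answers the worst-case form of the question in [1] about state constraints. If function approximation is trusted only on the data, constraining state distributions gives no better guarantee than a well-chosen action constraint.

### 6.3 Exact Completeness

One might suspect that the tolerance $1/n$ causes the whole phenomenon. It does not affect the order of the answer.

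**Theorem 6.3.** *Let $C\ge3$ and $T=H-1\ge1$, and suppose that $\log(nCT)\le T/128$. There is a family of MDPs with common value classes, each described by at most two real numbers and one bit per step, with the following properties.*

1. *The classes are exactly closed under every law-invariant backup, and they contain $Q^*$.*
2. *An optimal policy $\pi^*$ is $C$-covered, and $J(\pi^*)-J(\beta)\ge1/8$.*
3. *For every algorithm, some member of the family has*

$$
\mathbb EJ(\hat\pi)-J(\beta)\le\frac6C\sqrt{\frac{\log(nCT)}{T}} .
$$

*Proof.* See Appendix C.3.

## 7 Discussion and Future Work

We have found the best worst-case trade-off between improvement and error propagation when function approximation is reliable on the data. A constraint on action odds attains it. An upper bound on $\pi/\beta$ alone is too permissive, because it lets the policy remove actions entirely at every step. A KL ball is too permissive because it can greatly amplify rare actions.

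The result has limits. It concerns the worst case, and it is sharp only to first order in $\log n$. Under stronger assumptions, such as those of [6, 7], the full improvement is attainable. Under exact completeness we have determined the order but not the constant. We have not run experiments. For scale, the equation for $\theta_*$ gives $\tau\approx0.70$ at $H=100$ and $n=10^4$, but an asymptotic theorem does not by itself justify that choice in practice. A natural next question is which checkable forms of forgetting in the dynamics allow $H$ to be replaced by a shorter memory length.

# Appendices

## A Properties of the Odds Constraint

**Lemma A.1.** *Every $\nu\in\mathcal O_\theta(b)$ has $\mathrm{KL}(\nu\|b)\le D(\theta)$. Equality holds for $b=\mathrm{Ber}(u)$ and $\nu=\mathrm{Ber}(v)\in\mathcal O_\theta(b)$, with $u,v$ as in (6). Moreover,*

$$
v-u=(\theta-1)\,u\,(1-v). \tag{7}
$$

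*On any bounded range of $\theta>1$, we have $D'(\theta)\asymp\theta-1$, $D(\theta)\asymp(\theta-1)^2$ and $v-u\asymp\theta-1$.*

*Proof.* Write $\nu=wb/Z$ with $Z=b[w]$. Convexity gives $w\log w\le A(w-1)$ on $[1,\theta]$, with equality at both endpoints. Therefore

$$
\mathrm{KL}(\nu\|b)=\frac{b[w\log w]}{Z}-\log Z\le A\Big(1-\frac1Z\Big)-\log Z .
$$

The right side is largest at $Z=A$, where it equals $D(\theta)$.

Since $1<A<\theta$, we have $u\in(0,1)$. Taking $b=\mathrm{Ber}(u)$, $w(0)=1$ and $w(1)=\theta$ gives $Z=A$ and $\nu=\mathrm{Ber}(v)$, so equality holds. Also $1-v=(1-u)/A$ and $v-u=(\theta-1)u(1-u)/A$, which proves (7).

Finally, $A'=(\theta-1-\log\theta)/(\theta-1)^2$ is positive and tends to $1/2$ as $\theta\to1$. Hence $u\to1/2$. The last claims follow from $D'=(1-1/A)A'$ and continuity. ∎

**Proof of Theorem 4.1.** Write $\rho=\rho(\theta,C)$, so that $\rho C=(1-\rho)(\theta-1)$. Coverage gives $\mu_h^\pi=Cg_h\mu_h$ with $0\le g_h\le1$. Put $w_h=1+(\theta-1)g_h$. Then

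$$
\nu_h:=(1-\rho)\mu_h+\rho\mu_h^\pi=(1-\rho)\,w_h\,\mu_h .
$$

Under $\nu_h$, the conditional law of the action given the state is $\pi_h'\propto w_h\beta_h$. This defines a policy $\pi'\in\Pi_\theta$.

The state marginal of $\nu_1$ is the initial distribution. By linearity, the state marginal of $\nu_{h+1}$ is $\nu_hP_h$. Induction gives $\mu_h^{\pi'}=\nu_h$ for all $h$. Integrating the rewards proves the claim. ∎

**Proof of Theorem 4.4.** Sufficiency is Theorem 4.1. For necessity, suppose that $\nu\propto(1+(\theta-1)g)b$ lies outside $\mathcal K(b)$, where $0\le g\le1$. By separation, followed by a shift and a rescaling, there is $f$ with $|f|\le1/2$ and

$$
\nu[f]>0\ge\nu'[f]\qquad\text{for all }\nu'\in\mathcal K(b).
$$

Build a two-step MDP. At the first step, $\beta$ moves to an inside state with probability $q$ from (6), and otherwise to an outside state. The outside state pays $1/2$. The inside state pays $1/2+f(a)$ and has behavior distribution $b$. Every permitted policy has value at most $1/2$.

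Let $\pi$ enter with probability $Cq\,b[g]\le1$ and then play in proportion to $gb$. Outside, let it follow $\beta$. Its inside occupancy is $Cq\,gb\le Cq\,b$, and $1-q\ge1/C$, so it is $C$-covered. Yet

$$
(1-\rho)J(\beta)+\rho J(\pi)=\tfrac12+(1-\rho)\,q\,b\big[(1+(\theta-1)g)f\big]>\tfrac12 .
$$

So the shortfall is positive. ∎

**Proof of Proposition 4.5.** Use actions $\{0,1\}$, and let the state record all past actions. Suppose that a set $E$ of final states has probability at most $\delta$ under $\beta$, and at least $\alpha$ under some permitted policy.

Let the only reward be $\frac12\mathbf 1_{E^c}$ at step $H$. Let the fitted reward be $\frac12+\frac12\mathbf 1_E$, and let all other backups be exact. The error is $\mathbf 1_E$, which has mean square at most $\delta$. Constrained dynamic programming maximizes the probability of $E$. It therefore loses at least $(\alpha-\delta)/2$ relative to $\beta$.

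For part 1, containment forces $K\ge\theta$. Let $\beta$ play 1 with probability $1/\theta$, and let $E$ be the all-ones history. Its probability is $\theta^{-(H-1)}\le\delta$. Always playing 1 is permitted, so $\alpha=1$.

For part 2, Lemma A.1 shows that the radius is at least $D(\theta)$. Let $\beta$ play 1 with probability $\delta/H$, and let $E$ be the event that 1 was played at some earlier step. Consider the policy that plays 1 with probability $x=\min\{1,D(\theta)/\log(H/\delta)\}$ and otherwise follows $\beta$. By convexity, its divergence is at most $x\log(H/\delta)$, so it is permitted. It reaches $E$ with probability at least $1-(1-x)^{H-1}$, which gives the claim. ∎

## B Error Propagation

**Proof of Theorem 4.2.** We have $\log W=\sum_h\log\big(w_h(s_h,a_h)/Z_h(s_h)\big)$, where $Z_h$ is the normalizer. Condition on the history up to $s_h$. Under $\pi$, the $h$-th term has mean at most $D(\theta)$ by Lemma A.1, and it lies in an interval of length $\log\theta$. The Azuma–Hoeffding inequality gives

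$$
\Pr_\pi\big(\log W>HD(\theta)+x\big)\le\exp\Big(-\frac{2x^2}{H\log^2\theta}\Big).
$$

With the choice of $x$ in (4), this is the first claim. For the second,

$$
\mathbb E_\pi[e;\,W\le B]^2\le\mathbb E_\pi[e^2;\,W\le B]=\mathbb E_\beta[We^2;\,W\le B]\le B\|e\|_h^2 ,
$$

and the event $W>B$ contributes at most $\eta\sup e$. ∎

**Proof of Theorem 4.3.** For any policy $\bar\pi$, telescoping gives

$$
J(\bar\pi)-\mathbb EV_1(s_1)=\sum_h\mu_h^{\bar\pi}\big[r_h+P_hV_{h+1}-Q_h\big]+\sum_h\mu_h^{\bar\pi}\big[Q_h-V_h\big]. \tag{8}
$$

Take $\pi'$ from Theorem 4.1. By (3), its conditional mean of $Q_h$ is at most $\mathcal E_\theta Q_h$. Hence

$$
J(\pi')\le\mathbb EV_1(s_1)+\sum_h\mu_h^{\pi'}[e_h]. \tag{9}
$$

Let $\tilde\pi\in\Pi_\theta$ be the policy (5) with $\beta$ in place of $\hat\beta$. Fix $h$ and $s$, and let $w$ be the weight in (5). The function $\psi$ in (2) is $\theta$-Lipschitz and vanishes at $\mathcal E_\theta Q_h(s)$. Since $\beta_h[w]\ge1$,

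$$
\tilde\pi_h[Q_h-V_h]=\frac{\psi(V_h(s))}{\beta_h[w]}\ge-\theta\,|V_h(s)-\mathcal E_\theta Q_h(s)| . \tag{10}
$$

Next we compare $\hat\pi$ with $\tilde\pi$. For a set $F$ of actions, put $\varphi=w\,(\mathbf 1_F-\tilde\pi_h(F))$. Then $\beta_h[\varphi]=0$, and the range of $\varphi$ has length at most $\theta$. So

$$
|\hat\pi_h(F)-\tilde\pi_h(F)|=\frac{|(\hat\beta_h-\beta_h)[\varphi]|}{\hat\beta_h[w]}\le\theta\,\mathrm{TV}(\hat\beta_h,\beta_h).
$$

Couple the two policies until their actions first differ. Returns lie in $[0,1]$, so

$$
J(\hat\pi)\ge J(\tilde\pi)-\theta\sum_h\mu_h^{\tilde\pi}\big[\mathrm{TV}(\hat\beta_h,\beta_h)\big].
$$

Together with (8) and (10), this gives

$$
J(\hat\pi)\ge\mathbb EV_1(s_1)-\theta\sum_h\mu_h^{\tilde\pi}[e_h]. \tag{11}
$$

Combine (9) and (11), and apply Theorem 4.2 to $\pi'$ and $\tilde\pi$, using $e_h\le4$. ∎

**Proof of Corollary 5.1.** By Theorem 4.3, it suffices to prove $\mathbb E\|e_h\|_h^2=O(\theta^2d/n)$.

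Consider regression of a target $Y\in[0,1]$ on a covariate $X$ with loss $\ell_\theta$. Let $f^*$ be the conditional expectile, and put $L_f=\ell_\theta(Y-f(X))-\ell_\theta(Y-f^*(X))$. The loss is $2$-strongly convex and $2\theta$-smooth, and it is $2\theta$-Lipschitz on $[-1,1]$. Hence

$$
\|f-f^*\|^2\le\mathbb EL_f\le\theta\|f-f^*\|^2,\qquad|L_f|\le2\theta,\qquad\mathbb EL_f^2\le4\theta^2\,\mathbb EL_f .
$$

There are at most $e^{2d}$ pairs consisting of a target and a predictor. By Bernstein's inequality, with probability at least $1-2e^{-t}$, every such pair satisfies

$$
|\hat{\mathbb E}L_f-\mathbb EL_f|\le\tfrac12\mathbb EL_f+c'\theta^2(2d+t)/n ,
$$

where $c'$ is an absolute constant. On this event, Assumption 3.1 shows that the empirical minimizer obeys

$$
\|\hat f-f^*\|^2\le3\theta/n+4c'\theta^2(2d+t)/n .
$$

Integrating over $t$ handles the fit of $V_h$. The same argument with $\theta=1$ handles the fit of $Q_h$.

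For the behavior model, let $\chi(b)=\mathbb E_{s}\big[1-\int\sqrt{b\,\beta_h}\,\big]$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that a fixed $b$ has likelihood at least that of $\beta_h$ with probability at most $e^{-n\chi(b)}$. Thus $\Pr\big(\chi(\hat\beta_h)>(d+t)/n\big)\le e^{-t}$. Since $\mathbb E_s\mathrm{TV}(b,\beta_h)^2\le2\chi(b)$, the proof is complete. ∎

## C Lower Bounds

### C.1 Proof of Theorem 6.1

Put $T=H-2$, $\sigma=\iota/16$, $p=e^{-TD(\theta)}$ and $\rho=\rho(\theta,C)$. By hypothesis, $np\le\iota\lambda/16$. Choose an integer $N$ with $H(n+1)^2/N\le np$.

**The instances.** The actions are $\{0,1\}$. At the single initial state, action 1 leads *inside* and pays nothing. Action 0 leads *outside* and pays $\sigma v$. The process then stays on the side it chose. Outside there is one state per step, and the only further reward is $1/2$ at step $H$.

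Inside states carry labels $(z,y)\in[N]\times\mathbb Z_{T+1}$. At the $T$ steps $2,\dots,H-1$, they pay $\sigma a/T$. The behavior policy plays 1 with probability $q$ at step 1, and with probability $u$ afterwards. The instances differ as follows.

- In $M_0$, each label is uniform and independent of the past. The final reward is $1/2$.
- In $M_\xi$, we are given tables $\xi_h:[N]\to\mathbb Z_{T+1}$. The label $(z,y)$ at step $h$ encodes $k=y-\xi_h(z)$, read as an element of $\{0,\dots,T\}$. The first inside state has uniform $z$ and encodes 0. Action $a$ leads to $(z',\,k+a+\xi_{h+1}(z'))$, with $z'$ uniform. The final reward is $1/2$ if $k\le vT$, and 0 otherwise.

In either instance, let $K$ count the ones played inside at steps $2,\dots,H-1$. Let $E$ be the event that the trajectory enters and $K>vT$. In $M_\xi$, the final label encodes $K$. Chernoff's bound and Lemma A.1 give $\Pr_\beta(E)\le p$.

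**The assumption holds.** Let $\mathcal B_h=\{\beta_h\}$. Take reward bounds $R_1=\sigma$, $R_H=1/2$, and $R_h=\sigma/T$ otherwise. Let $\mathcal Q_h$ and $\mathcal V_h$ contain all functions that ignore the label and whose values are multiples of $1/n$ in the allowed range. Each class has at most $(n+1)^4$ members, and the classes are the same in all instances.

Apart from the final reward, every regression target ignores the label. It is therefore approximated uniformly within $1/n$. This holds for any law-invariant backup. The final reward is approximated with mean squared error at most $1/(4n^2)+p/4\le1/n$.

**Indistinguishability.** Run an algorithm on the data, and deploy its output once. Let $\alpha$ be the probability, in $M_0$, that the deployed trajectory lies in $E$.

Call a transcript *good* if no logged trajectory lies in $E$, and no value of $z$ repeats within a step among the $n+1$ trajectories. In $M_0$, a transcript fails to be good with probability at most $np+H(n+1)^2/N\le2np$.

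Now draw $\xi$ uniformly. A good transcript uses distinct table entries, and these are independent and uniform. Its logged final rewards all equal $1/2$. If we omit the final deployed reward, it therefore has the same probability under the mixture of the $M_\xi$ as under $M_0$. Under that mixture, the deployed trajectory thus lies in $E$ with probability at least $\alpha-2np$.

**The two requirements conflict.** Subtract $1/2+\sigma v$ from all returns. The outside return becomes 0. The inside return becomes $\sigma(K/T-v)$, reduced by a further $1/2$ on $E$ in $M_\xi$. Off $E$, all returns are nonpositive. On $E$, they are at most $\sigma$ in $M_0$, and at most $-1/4$ in $M_\xi$.

Suppose that the shortfall is below $\varepsilon=\iota^2\lambda/128=\sigma\iota\lambda/8$ in every instance.

In $M_0$, let $\pi$ enter with probability $Cqu$, play 1 at the inside steps $2,\dots,H-1$, and otherwise follow $\beta$. Its occupancy ratio is $C$ on the pairs it visits at those inside steps. The ratio is $Cu$ at entry and at the final inside step, and at most $1/(1-q)\le C$ elsewhere. So $\pi$ is $C$-covered. By (7),

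$$
J(\beta)=-\sigma\lambda,\qquad J(\pi)=\sigma Cqu(1-v)=\frac{\sigma C\lambda}{\theta-1},\qquad J(\pi)-J(\beta)=\frac{\sigma\lambda}{\rho}.
$$

The benchmark at fraction $(1+\iota)\rho$ is therefore at least $\sigma\iota\lambda$. Hence $\sigma\alpha\ge\sigma\iota\lambda-\varepsilon$, that is,

$$
\alpha\ge\tfrac78\,\iota\lambda . \tag{12}
$$

In each $M_\xi$, the benchmark is at least $J(\beta)\ge-\sigma\lambda-p/2$. Averaging over $\xi$ gives

$$
-\tfrac14(\alpha-2np)\ge-\sigma\lambda-p/2-\varepsilon .
$$

Thus

$$
\alpha\le4np+4\sigma\lambda+4\varepsilon\le\big(\tfrac14+\tfrac14+\tfrac1{32}\big)\iota\lambda ,
$$

which contradicts (12). ∎

### C.2 Proof of Theorem 6.2

Since $\log n=O(H)$, the sequence $\theta_*$ is bounded. By Lemma A.1, $\rho_*\asymp\theta_*-1\asymp\sqrt{\log n/H}$. Below, $c_0>0$ depends only on the bound on $\theta_*$.

For part 1, set

$$
\kappa=\Big(\frac{\log(Hd)}{\log n}\Big)^{1/3}\to0,\qquad\theta=1+(1-\kappa)(\theta_*-1),\qquad\eta=H^{-3}.
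$$

Lemma A.1 gives $HD(\theta)\le(1-c_0\kappa)\log n$. The second term in the exponent of (4) is $O(\sqrt{\log n\log H})=O(\kappa^{3/2}\log n)$. Also $\log(Hd)=\kappa^3\log n$. So $Bd/n\le H^{-6}$ for large $H$. Corollary 5.1 bounds the shortfall by $O(H^{-2})$ at the fraction $\rho(\theta,C)\ge(1-\kappa)\rho_*$.

For part 2, monotonicity of the shortfall lets us assume $\iota\le1$. Set $\theta=1+(1+\iota/3)(\theta_*-1)$. Then

$$
(1+\iota/3)\,\rho(\theta,C)\le(1+\iota/3)^2\rho_*\le(1+\iota)\rho_* .
$$

For large $H$, Lemma A.1 gives $(H-2)D(\theta)\ge(1+c_0\iota)\log n$. It also gives $\lambda\asymp\rho_*$, so $\log(1/\lambda)=O(\log H)=o(\log n)$. Theorem 6.1 therefore applies with $\iota/3$ in place of $\iota$, and it yields shortfall $\Omega(\rho_*)$. ∎

### C.3 Proof of Theorem 6.3

Put $m=\sqrt{T\log(nCT)/2}$. The hypothesis gives $m\ge1$ and $m+1\le T/8$. We use unit rewards, and divide all rewards by $2T$ at the end.

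**The instances.** At step 1, $\beta$ enters with probability $3/C$. Staying outside pays $T/2+2(m+1)$ at once and nothing later. Inside, there are $T$ further steps, indexed by $t$. They have actions $\{1,2,3,4\}$, and $\beta$ is uniform.

Each inside step has two secrets, $j_t\in\{1,2\}$ and $S_t\in\{\{1,2\},\{3,4\}\}$. The process starts in *normal* states, which pay $\mathbf 1\{a\le2\}$. Their labels encode the count $k_t=\sum_{i\le t}\mathbf 1\{a_i=j_i\}$ of the steps completed so far, using tables $\xi$ as in Appendix C.1. As soon as $k_t-t/4\ge m$, the process moves permanently to unlabeled *alarm* states, which pay $\mathbf 1\{a\in S_t\}$.

**Closure.** Let $\mathcal V_h$ contain the functions that take one value inside and one value outside. For $h\ge2$, let $\mathcal Q_h$ contain the sums of such a function and either of the two possible reward functions. Let $\mathcal Q_1$ contain all functions of the two initial actions. These classes do not depend on the secrets.

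For $V\in\mathcal V_{h+1}$, we have $r_h+P_hV\in\mathcal Q_h$. At every inside state, exactly two of four equally likely actions pay 1. Hence every law-invariant backup maps $\mathcal Q_h$ into $\mathcal V_h$. Backward induction with the maximum shows that the classes contain $Q^*$.

**Coverage.** Let $\pi^*$ enter. In normal states, let it play $j_t$ with probability $1/4$ and $3-j_t$ with probability $3/4$. In alarm states, let it play uniformly on $S_t$. It earns $T$, which is optimal.

Conditionally on entering, its state process has the same law as that of $\beta$. Its entry ratio is $C/3$, and its action ratios are at most 3. So it is $C$-covered. Moreover,

$$
J(\beta)=T/2+2(m+1)(1-3/C)\le3T/4 .
$$

After normalization, $J(\pi^*)-J(\beta)\ge1/8$.

**The learner's value.** Draw all secrets and tables independently and uniformly. Compare with an ideal experiment in which the labels are independent and uniform, and only the deployed trajectory can raise the alarm.

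As in Appendix C.1, the two experiments agree on transcripts with no repeated $z$ and no logged threshold crossing. By Hoeffding's maximal inequality, their total variation distance is at most

$$
ne^{-2m^2/T}+H(n+1)^2/N\le\frac2{CT}
$$

when $N$ is large enough.

In the ideal experiment, $(j_t,S_t)$ is independent of the data and of the deployed history up to and including $a_t$. Let $X_t=\mathbf 1\{a_t=j_t\}-1/4$, and let $Y_t$ be the reward minus $1/2$. Condition on the history and on $a_t$. In a normal state, the conditional mean of $X_t$ is $Y_t/2$. In an alarm state, the conditional mean of $Y_t$ is 0.

The sum of $X_t$ over the normal steps is always at most $m+1$. The expected return from entering is therefore at most $T/2+2(m+1)$, which equals the outside reward. So the ideal improvement over $\beta$ is at most $6(m+1)/C$.

Normalize, and add the total variation distance. The real improvement, averaged over instances, is at most

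$$
\frac{3(m+1)+2}{CT}\le\frac{8m}{CT}\le\frac6C\sqrt{\frac{\log(nCT)}T}.
$$

Some instance is no better than this average. ∎
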